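# Comparing Black-Box Classifiers via Sampled Labels: Signed Distinguishers and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing among black-box classifiers with $M$ labels when the classifiers can only be sampled. At each of $n$ holdout inputs we observe the true label and draw $k$ labels from each classifier. We make no assumptions on the features, the true conditional distribution or the classifiers. Suppose the best classifier is within $\epsilon$ of the truth, in total variation or in Neyman–Pearson separation. For two classifiers, $k\ge2$ and confidence $95\%$, we show that the smallest distance that can be guaranteed for the selected classifier is, up to universal constants,
$$\min\Big\{1,\ \bar\epsilon+\sqrt{\bar\epsilon\,(u+\sqrt u)}\Big\},\qquad \bar\epsilon=\epsilon+n^{-1/2},\qquad u=\frac{M}{k\min\{k,\log(e+n\epsilon^2)\}} .$$
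With $k=1$ no useful guarantee is possible. When $\epsilon>0$ and the target distance are fixed and suitably small, and $n$ is large, order $\max\{\sqrt M,\ M/\log n\}$ generated labels per input are necessary and sufficient. The rate is attained by a goodness-of-fit procedure that tests each classifier with distinguishers built from the labels of its rivals. The procedure does not need to know $\epsilon$ and applies to any finite number of classifiers. We also determine the total number of calls needed under arbitrary adaptive sampling, up to a factor logarithmic in the number of classifiers.

## 1 Introduction

A probabilistic classifier is an estimate of the conditional law of a label given features. We have features $X\sim P_X$ in a space $\mathcal X$ and a label $Y\in\mathcal L=\{0,\dots,M-1\}$ with $Y\mid X\sim\mathrm{Cat}(\eta(X))$. Here $\eta$ is an unknown map from $\mathcal X$ to the simplex $\Delta_{M-1}$, and a classifier $\hat\eta$ is another such map. A classifier that is a simulator or a remote service often does not report the vector $\hat\eta(x)$. It only returns a label drawn from it.

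Chen and Lei (2026) evaluate such a classifier by a goodness-of-fit (GoF) test. They draw one label from $\hat\eta$ at each holdout input and train a distinguisher to separate true labels from generated ones. This gives a lower confidence bound for the Neyman–Pearson separation $\rho$ between $\hat\eta$ and $\eta$. In their data examples they prefer the classifier with the smallest bound, and they ask how the GoF approach can be used for parameter tuning.

A small lower bound does not by itself show that a classifier is good, since the distinguisher may have missed the error. For tuning we need an oracle inequality: if one of $\hat\eta_1,\dots,\hat\eta_K$ is within $\epsilon$ of the truth, then the selected one is within $t$. When the probabilities $\hat\eta_j(x)$ are available, Scheffé selection gives $t\approx3\epsilon$. Under sampling access one could first estimate each vector $\hat\eta_j(x)$, but this takes order $M$ labels per input. Without assumptions, labels generated at different inputs cannot be pooled to do so.

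We determine what can be guaranteed from $n$ holdout points and $k$ generated labels per classifier and input. Define
$$\psi(u)=u+\sqrt u,\qquad L(\epsilon,s)=\min\{k,\ \log(e+\epsilon/s)\},$$
$$\mathcal R(\epsilon,s)=\min\Bigg\{1,\ \epsilon+s+\sqrt{(\epsilon+s)\,\psi\Big(\frac{M}{k\,L(\epsilon,s)}\Big)}\Bigg\}.\tag{1}$$
Let $k\ge2$, let $\beta\le1/16$ be the error probability, and put $s=\sqrt{\log(K/\beta)/n}$. Theorem 1 shows that a distance of order $\mathcal R(\epsilon,s)$ can always be guaranteed. No procedure does better, up to a universal constant, whenever $K\le1/\beta$ or $n\epsilon^2\ge\log^2(K/\beta)$.

We highlight four features of the answer, for fixed $K$ and $\beta$.

1. **One label per input is not enough.** With $k=1$, no procedure can guarantee a distance below $1-1/M$, even if one candidate is exactly right.
2. **If a candidate is exactly right, two labels are enough.** Additional holdout points then replace generated labels at a polynomial rate.
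3. **If the best candidate is slightly wrong, the exchange rate becomes exponential.** For fixed small $t$ and fixed $\epsilon>0$ well below $t$, we need $k\gtrsim M/\log n$. No amount of holdout data allows $k\ll\sqrt M$.
4. **Both limits are attained.** In particular, with enough holdout data, order $\sqrt M$ labels per input suffice. This is the square root of the number needed to estimate the conditional distributions.

Our procedure keeps the form proposed by Chen and Lei: compute a lower confidence bound for each classifier and select the smallest. It makes two changes. First, the distinguisher for one classifier is built from labels generated by it and by a rival. Second, the distinguisher may take large values of either sign, as long as its *conditional mean* lies in $[-1,1]$. We call this a signed distinguisher. The bound on the mean gives validity and robustness, and the large values are averaged out over the holdout sample.

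### Related Work

**GoF tests for classifiers.** Zhang, Ding and Yang (2023), Javanmard and Mehrabi (2024) and Chen and Lei (2026) test the fit of a single classifier. Their guarantees concern level and power. We study the quality of a selected classifier under the sampling access of Chen and Lei, which is the holdout form of their tuning question.

**Hypothesis selection.** Using rival candidates to construct test functions is the idea behind minimum distance and Scheffé selection (Yatracos, 1985; Devroye and Lugosi, 2001). For known densities it gives the factor $3$, which is optimal in that setting (Bousquet, Kane and Moran, 2019). Aiyer, Mansour, Moran and Shao (2026) study which metrics allow such comparisons when the models are given as distributions; see also Talwar (2026). Our selection rule is a minimum distance rule. The new question is what remains of its guarantee when the densities are unavailable.

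**Evaluation from generated samples.** Frongillo, Kimpara and Waggoner (2022) show that the losses computable from $k$ model samples have polynomial expectations, and that none is strictly proper when $k=1$. Our statement for $k=1$ is a version of their observation. A recent preprint (arXiv:2612.17659) compares conditional generators by a kernel discrepancy. It lower bounds the generation budget by a query-by-query argument of the kind we use in Section 3.3.

Likelihood-free testing (Gerber and Polyanskiy, 2024; Gerber, Han and Polyanskiy, 2023) treats the problem without features. When one model is exactly right, its trade-offs between real and simulated data resemble Corollary 2(a).

**Polynomial methods.** Unbiased estimation of approximating polynomials and moment-matching lower bounds are standard tools for large alphabets (Valiant and Valiant, 2011; Wu and Yang, 2016). Our product construction is related to the factorization used for the $L_1$ distance by Jiao, Han and Weissman (2018). The combination $\epsilon/t^2+\epsilon^2/t^4$ in Corollary 2(b) also governs tolerant testing of one discrete distribution, where Canonne, Jain, Kamath and Li (2022) obtained bounds that match up to logarithms.

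The effective sample size $k\min\{k,\log n\}$ appears in learning a population of binomial parameters (Tian, Kong and Valiant, 2017; Vinayak, Kong, Valiant and Kakade, 2019). The latter paper proves a coefficient bound like our Lemma 5, with an additional polynomial factor. We need a bound without that factor to obtain the rate up to constants.

## 2 Selection Procedure

The classifiers $\hat\eta_1,\dots,\hat\eta_K$, $K\ge2$, are fixed, for example by training on separate data. The holdout pairs $(X_i,Y_i)_{i=1}^n$ are iid from $P_X\times\mathrm{Cat}(\eta(X))$. The feature space is infinite and has measurable singletons. Write $\mathrm{TV}(p,q)=\frac12\sum_y|p_y-q_y|$ and
$$d_j=\mathbb E\,\mathrm{TV}\big(\eta(X),\hat\eta_j(X)\big),\qquad d^*=\min_jd_j .$$
Thus $d_j$ is the total variation distance between the true and the generated joint laws of $(X,Y)$.

The Neyman–Pearson separation $\rho_j$ is the area between the optimal ROC curve for these two laws and the diagonal. The curve is concave and its greatest height above the diagonal is $d_j$. Hence
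$$d_j/2\le\rho_j\le d_j .\tag{2}$$
We work with $d_j$ and use (2) to pass to $\rho_j$.

### 2.1 Sample augmentation

For each $i$ and $j$ we draw $k$ labels independently from $\mathrm{Cat}(\hat\eta_j(X_i))$. The augmentation of Chen and Lei is the case $k=1$. A *selection procedure* is any randomized function $\hat J\in\{1,\dots,K\}$ of the holdout data and the generated labels.

For $\epsilon\in[0,1]$, the *minimax radius* $t^*$ is the infimum of those $t$ for which some selection procedure satisfies
$$\mathbb P(d_{\hat J}>t)\le\beta\quad\text{for all }(P_X,\eta,\hat\eta_1,\dots,\hat\eta_K)\text{ with }d^*\le\epsilon .$$

Our procedure needs $k\ge2$. It uses the first $k-1$ generated labels to build distinguishers and reserves the last one, $Y'_{ij}$, for evaluation. Let $N_{ij}(y)$ be the number of times $y$ occurs among the first $k-1$ labels.

### 2.2 Signed distinguishers

If two classifiers give a label the probabilities $a$ and $b$, the ideal distinguisher returns $\mathrm{sign}(a-b)$. We replace this sign by a bounded polynomial and estimate the polynomial without bias.

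Fix a level $\ell\in\{1,\dots,k\}$. Let $m$ be the largest odd integer not exceeding $\max\{1,\sqrt{k\ell}/2\}$, and let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. Define
$$S(u)=\frac{\int_0^u(\mathsf T_m(z)/z)^2\,dz}{\int_0^1(\mathsf T_m(z)/z)^2\,dz},$$
$$w_\ell(a,b)=S(u-v)\,S(u+v),\qquad u=\sqrt{a(1-b)},\quad v=\sqrt{b(1-a)} .\tag{3}$$

Lemma 4 shows that $w_\ell$ is a polynomial of degree at most $k-1$ in each variable, with $|w_\ell|\le1$ on $[0,1]^2$. There is therefore a unique array $G_\ell$ such that
$$\mathbb E\,G_\ell(N,N')=w_\ell(a,b)\quad\text{for independent }N\sim\mathrm{Bin}(k-1,a),\ N'\sim\mathrm{Bin}(k-1,b).\tag{4}$$
Its entries are the coefficients of $w_\ell$ in the Bernstein basis. Put $B_\ell=\max|G_\ell|$. For example, when $k=2$ we get $w_\ell(a,b)=a-b$ and $G_\ell(N,N')=N-N'$.

At input $X_i$, the signed distinguisher for classifier $j$ against the rival $j'$ is
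$$g_{ijj'\ell}(y)=G_\ell\big(N_{ij'}(y),N_{ij}(y)\big).$$

### 2.3 Confidence bounds and selection

We compare the distinguisher on the true label and on the reserved label:
$$T_{jj'\ell}=\frac1{2n}\sum_{i=1}^n\Big[g_{ijj'\ell}(Y_i)-g_{ijj'\ell}(Y'_{ij})\Big],\qquad r_\ell=B_\ell\sqrt{\frac{2\log(4K^2\ell^2/\beta)}{n}} .\tag{5}$$
The mean of $T_{jj'\ell}$ is at most $d_j$, and $r_\ell$ is a margin for its sampling error.

> **Algorithm 1: Goodness-of-fit selection**
>
> 1. Input: holdout data, samplers for $\hat\eta_1,\dots,\hat\eta_K$, an integer $k\ge2$, and $\beta\in(0,1)$.
> 2. Draw $k$ labels from each classifier at each holdout input.
> 3. Compute $T_{jj'\ell}$ and $r_\ell$ for all $j'\ne j$ and $1\le\ell\le k$.
> 4. Report $\hat\delta_j=\max_{j'\ne j,\ \ell}\,(T_{jj'\ell}-r_\ell)_+$ for each $j$.
> 5. Select $\hat J\in\arg\min_j\hat\delta_j$.

**Choice of level.** A higher level resolves smaller differences in probability but has a larger margin. The maximum in step 4 makes this trade-off automatically. The algorithm uses neither $\epsilon$ nor $M$.

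## 3 Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants whose values may change, and $\asymp$ means equality up to such constants. Put
$$s=\sqrt{\frac{\log(K/\beta)}n},\qquad s_0=\sqrt{\frac{\log(1/\beta)}n},\qquad\psi_\ell=\psi\Big(\frac M{k\ell}\Big).$$
All proofs are in Appendix A.

**Theorem 1.** *Let $M,K\ge2$, $n\ge1$, $\epsilon\in[0,1]$ and $0<\beta\le1/16$. If $k=1$, then $t^*\ge1-1/M$. If $k\ge2$, then*
$$c\,\mathcal R(\epsilon,s_0)\le t^*\le C\,\mathcal R(\epsilon,s),\tag{6}$$
*and Algorithm 1 attains the upper bound. The two sides of (6) agree up to a universal constant if $K\le1/\beta$ or if $n\epsilon^2\ge\log^2(K/\beta)$. The bounds (6) also hold when $t^*$ is defined with $\rho_j$ in place of $d_j$.*

Inverting the rate gives the resources needed to reach a target distance $t$.

**Corollary 2.** *There is a universal $c_1>0$ such that the following hold for $\beta\le1/16$, $K\le1/\beta$ and $0<t\le c_1$.*

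*(a) If $\epsilon=0$ and $k\ge2$, the smallest $n$ with $t^*\le t$ satisfies*
$$n\asymp\log(1/\beta)\Big(\frac1{t^2}+\frac{M}{kt^4}+\frac{M^2}{k^2t^4}\Big).$$

*(b) If $s\le\epsilon\le c_1t$, the smallest $k$ with $t^*\le t$ satisfies*
$$k\asymp\max\Big\{1,\ \sqrt A,\ \frac A{\log(e+\epsilon/s)}\Big\},\qquad A=M\Big(\frac\epsilon{t^2}+\frac{\epsilon^2}{t^4}\Big).$$

For instance, take $t$ to be a large constant multiple of $\epsilon$, which is the order available when the probabilities are known. Then $A\asymp M/\epsilon^2$. With $n$ of order $\epsilon^{-2}\log(1/\beta)$ we need order $M/\epsilon^2$ labels per input. As $n$ grows, the requirement falls to order $\sqrt M/\epsilon$ and no further.

### 3.1 Oracle Inequality

The upper bound follows from a finite-sample result with leading constant $3$.

**Theorem 3.** *Let $k\ge2$ and $\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm 1 satisfies $\hat\delta_j\le d_j$ for every $j$, and*
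$$d_{\hat J}\le3d^*+2r_\ell+\min\Big\{450\,\psi_\ell,\ 30\sqrt{(d^*+r_\ell)\psi_\ell}\Big\}\quad\text{for every }1\le\ell\le k.\tag{7}$$
*Moreover, $r_\ell\le e^{C_1\ell}s$ for a universal constant $C_1\ge1$.*

By (2), the numbers $\hat\delta_j/2$ are simultaneous finite-sample lower confidence bounds for the separations $\rho_j$.

The proof rests on two lemmas. The first says that $w_\ell$ compares two probabilities about as accurately as $k\ell$ samples would.

**Lemma 4.** *The function $w_\ell$ is a polynomial of degree at most $\min\{k-1,\sqrt{k\ell}\}$ in each variable. With $h=30/\sqrt{k\ell}$, for all $a,b\in[0,1]$,*
$$|w_\ell(a,b)|\le1,\qquad(a-b)\,w_\ell(a,b)\ge\frac{(a-b)^2}{|a-b|+2h\sqrt{a+b}+h^2}.$$

The second says that the price of this accuracy is a factor $e^{O(\ell)}$ in the size of the distinguisher, whatever the value of $k$.

**Lemma 5.** *Let $P$ be a real polynomial of degree at most $D$, where $1\le D\le\kappa$, with $|P|\le1$ on $[0,1]$. Write $P(a)=\sum_{j=0}^\kappa b_j\binom\kappa ja^j(1-a)^{\kappa-j}$. Then $\max_j|b_j|\le2\exp(15D^2/\kappa)$.*

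Applying Lemma 5 in each variable, with $\kappa=k-1$ and $D^2/\kappa\le2\ell$, gives
$$B_\ell\le4e^{60\ell}.\tag{8}$$

### 3.2 Lower Bounds

A *configuration* is a probability law $\nu$ for a triple $(p,q,q')\in\Delta_{M-1}^3$. The triple describes the truth, a good classifier and a bad classifier at one input. The labels seen at that input have law
$$\mu=\mathbb E_\nu\big[p\otimes q^{\otimes k}\otimes q'^{\otimes k}\big].$$
Let $\mu^\top$ be the law obtained by exchanging the two blocks of generated labels. We measure how well the two roles can be told apart by
$$\chi(\mu)=\sum_z\frac{(\mu(z)-\mu^\top(z))^2}{\mu(z)+\mu^\top(z)},\qquad\text{with }0/0=0.$$

**Lemma 6.** *Let $\beta\le1/16$. Suppose a configuration has $\chi(\mu)\le\min\{1,s_0^2/3\}$, and that either $\mathbb E_\nu\mathrm{TV}(p,q)<\epsilon$ or $p=q$ almost surely. Then*
$$t^*\ge\min\{\mathbb E_\nu\mathrm{TV}(p,q'),\ 1-1/M\}.$$

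We use two constructions. Both start from a perfect classifier and a rival whose probabilities differ from it by a relative amount $\tau$. We then add a small amount of misspecification that cancels the evidence in favor of the perfect classifier. In the first construction the cancellation is exact, so the bound holds for every $n$.

**Proposition 7.** *For $0<\tau\le1/2$ and $\omega=32\tau^2/\psi_k$, there is a configuration with*
$$\mathbb E_\nu\mathrm{TV}(p,q)\le\omega,\qquad\mathbb E_\nu\mathrm{TV}(p,q')\ge\frac\tau{1+\omega},\qquad\chi(\mu)=0 .$$

In the second construction we cancel only order $\ell$ moments. What remains is hidden by labels on which both classifiers agree with the truth.

**Proposition 8.** *There is a universal $c_0>0$ with the following property. Let $\ell\ge1$ be an integer, let $0<\tau\le c_0\min\{1,\psi_\ell\}$, and put $\omega=\tau^2/\psi_\ell$. There is a configuration with*
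$$\mathbb E_\nu\mathrm{TV}(p,q)\le C\omega,\qquad\mathbb E_\nu\mathrm{TV}(p,q')\ge\frac\tau{384},\qquad\chi(\mu)\le C\omega^2e^{-2\ell}.$$
*When $\ell=1$, it can be chosen with $p=q$ almost surely.*

These two constructions account for the two terms in the minimum that defines $L(\epsilon,s)$.

### 3.3 Adaptive Sampling

We now drop the requirement of $k$ labels per input. An *adaptive procedure* sees the holdout data and then makes at most $Q$ calls. Each call names a classifier $j$ and an input $x$, chosen in the light of everything seen so far, and returns a fresh label from $\hat\eta_j(x)$.

**Theorem 9.** *Let $0<t\le1/8$ and $0<\beta\le1/16$.*

*(a) For any holdout size $n$, an adaptive procedure that satisfies $\mathbb P(d_{\hat J}>t)\le\beta$ whenever $d^*=0$ must have*
$$Q\ge c\,KM\log(1/\beta)/t^4 .$$

*(b) With $n=\lceil C\log(K/\beta)/t^2\rceil$ and $k=\lceil CM/t^2\rceil$, Algorithm 1 satisfies $\mathbb P(d_{\hat J}>3d^*+t)\le\beta$ on every instance. It makes $O(KM\log(K/\beta)/t^4)$ calls.*

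Thus, when $K\le1/\beta$, neither adaptive sampling nor extra holdout data reduces the order of the total number of calls. If that total is the only constraint, an optimal design draws many labels at few inputs. Theorem 1 describes what is lost when the number of labels per input is limited.

## 4 Discussion

Lower confidence bounds from GoF tests can be used to tune black-box classifiers, provided the distinguishers make use of the competing classifiers. The resulting rule attains the minimax rate in the ranges stated in Theorem 1. The rate also shows that an analysis assuming one candidate is exactly right can be very optimistic. Two labels per input are then enough, while a fixed amount of misspecification forces $k$ to grow at least like $\sqrt M$.

The results have three limitations. First, the lower bounds are worst-case statements, and structure shared across inputs can make a particular comparison easier. Second, the constants have not been optimized and we report no experiments. Third, we have not determined the dependence on $K$ when both $K>1/\beta$ and $n\epsilon^2<\log^2(K/\beta)$. It would also be useful to extend the analysis from a single holdout set to cross-validation, where the candidates change from fold to fold.

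## Appendix A: Proofs

We use two classical facts. The first combines the inequalities of Markov and Bernstein (DeVore and Lorentz, 1993, Chapter 4). If a real polynomial $P$ of degree at most $D$ satisfies $|P|\le1$ on $[u,v]$, then
$$|P'(x)|\le\min\Big\{\frac{2D^2}{v-u},\ \frac D{\sqrt{(x-u)(v-x)}}\Big\},\qquad u<x<v.\tag{9}$$

The second follows from the Hahn–Banach and Riesz theorems. Consider a linear functional of norm at most $A$ on a subspace of the continuous functions on a compact set, with the supremum norm. It is given by integration against a signed measure $\gamma=\gamma^+-\gamma^-$ whose total variation norm satisfies $\|\gamma\|\le A$. We refer to this as *duality*.

### A.1 Signed Distinguishers

**Proof of Lemma 4.** The choice of $m$ gives $m\ge\sqrt{k\ell}/6$ and $2m-1\le\min\{k-1,\sqrt{k\ell}\}$. Since $m$ is odd, $F(z)=(\mathsf T_m(z)/z)^2$ is an even polynomial of degree $2m-2$. So $S$ is odd, nondecreasing and of degree $2m-1$, with $S(1)=1$.

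We have $|\mathsf T_m(\sin\theta)|=|\sin m\theta|$. This gives $F(z)\le\min\{m^2,z^{-2}\}$ on $(0,1]$. If $z=\sin\theta\le1/m$ with $\theta\in[0,\pi/2]$, then $m\theta\le\pi/2$, so $F(z)\ge4m^2/\pi^2$. For $0<u\le1$ we obtain
$$\frac{1-S(u)}{S(u)}=\frac{\int_u^1F}{\int_0^uF}\le\frac{\min\{2m,1/u\}}{(4m^2/\pi^2)\min\{u,1/m\}}\le\frac5{mu}\le\frac hu .$$
Therefore $u/(u+h)\le S(u)\le1$ on $[0,1]$.

The polynomial $S(u-v)S(u+v)$ is even in $u$ and even in $v$. It is thus a polynomial of total degree at most $2m-1$ in $u^2=a(1-b)$ and $v^2=b(1-a)$. This proves the degree bound.

Cauchy–Schwarz gives $u+v\le1$, so $|w_\ell|\le1$. Since $u^2-v^2=a-b$, the sign of $w_\ell$ is that of $a-b$, and
$$|w_\ell(a,b)|\ge\frac{|u-v|\,(u+v)}{(|u-v|+h)(u+v+h)}=\frac{|a-b|}{|a-b|+2h\max\{u,v\}+h^2}.$$
Finally, $\max\{u,v\}\le\sqrt{a+b}$. ∎

**Proof of Lemma 5.** We have $b_0=P(0)$ and $b_\kappa=P(1)$, so let $0<j<\kappa$. Put $x=j/\kappa$ and $v=\sqrt{x(1-x)}$, and expand $P(a)=\sum_{i\le D}c_i(a-x)^i$.

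Let $e_i$ be the $i$th elementary symmetric polynomial. If $\xi_1,\dots,\xi_\kappa$ are iid Bernoulli$(a)$, then $e_i(\xi_1-x,\dots,\xi_\kappa-x)/\binom\kappa i$ has mean $(a-x)^i$ and depends only on the sum of the $\xi$'s. By uniqueness of Bernstein coefficients,
$$b_j=\sum_{i\le D}c_i\,e_i(z)\Big/\binom\kappa i,\tag{10}$$
where $z$ has $j$ entries equal to $1-x$ and $\kappa-j$ entries equal to $-x$.

**Step 1: the symmetric polynomials.** The entries of $z$ sum to $0$ and their squares sum to $\kappa v^2$. For complex $\zeta$,
$$\Big|\prod_r(1+\zeta z_r)\Big|^2=\prod_r\big(1+2z_r\mathrm{Re}\,\zeta+|\zeta|^2z_r^2\big)\le\exp(|\zeta|^2\kappa v^2).$$
Let $i\ge1$. Cauchy's estimate on the circle $|\zeta|^2=i/(\kappa v^2)$ gives $|e_i(z)|\le(e\kappa v^2/i)^{i/2}$. Since $\binom\kappa i\ge(\kappa/i)^i$,
$$|e_i(z)|\Big/\binom\kappa i\le(eiv^2/\kappa)^{i/2}.$$

**Step 2: the Taylor coefficients.** Given a complex $\zeta$, choose $\theta$ with $\cos\theta=1-2(x+\zeta)$. Let $\theta_1$ and $\theta_2$ be its real and imaginary parts, and put $x_0=1-2x$. Direct expansion gives
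$$4|\zeta|^2=|\cos\theta-x_0|^2=(\cos\theta_1-x_0\cosh\theta_2)^2+(1-x_0^2)\sinh^2\theta_2\ge4v^2\theta_2^2 .$$
The function $P((1-\cos\theta)/2)$ is a trigonometric polynomial of degree at most $D$, bounded by $1$ on the real line. By the maximum principle, its modulus is at most $e^{D|\theta_2|}$. Hence $|P(x+\zeta)|\le e^{D|\zeta|/v}$. Cauchy's estimate on $|\zeta|=iv/D$ gives $|c_i|\le(eD/(iv))^i$.

**Step 3: summation.** For $i\ge1$, the $i$th term of (10) has absolute value at most
$$\Big(\frac{e^3D^2}{i\kappa}\Big)^{i/2}=2^{-i}\Big(\frac{4e^3D^2}{i\kappa}\Big)^{i/2}\le2^{-i}\exp(2e^2D^2/\kappa).$$
Here we used $(A/i)^{i/2}\le e^{A/(2e)}$ for $A>0$. Since $|c_0|\le1$ and $2e^2<15$, the lemma follows. ∎

### A.2 Oracle Inequality

**Proof of Theorem 3.** Write $p=\eta(X)$ and $q_j=\hat\eta_j(X)$. Given $X_i$, the labels $Y_i$ and $Y'_{ij}$ are independent of the counts. By (4),
$$\mathbb E\,T_{jj'\ell}=\frac12\,\mathbb E\sum_y(p_y-q_{j,y})\,w_\ell(q_{j',y},q_{j,y})\le d_j .\tag{11}$$
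Each statistic is an average of $n$ iid variables in $[-B_\ell,B_\ell]$. By Hoeffding's inequality, the probability that $|T_{jj'\ell}-\mathbb ET_{jj'\ell}|>r_\ell$ for some $(j,j',\ell)$ is at most $\sum_\ell\beta/(2\ell^2)\le\beta$. We work on the complementary event. There (11) gives $\hat\delta_j\le d_j$ for all $j$.

Let $j'$ attain $d^*$, and let $j$ be the value of $\hat J$. We may assume $j\ne j'$. Define
$$d=\mathbb E\,\mathrm{TV}(q_j,q_{j'}),\qquad V=\frac12\,\mathbb E\sum_y(q_{j',y}-q_{j,y})\,w_\ell(q_{j',y},q_{j,y}),$$
where the expectations are over $X$ with $j$ held fixed. Since $|w_\ell|\le1$, the mean in (11) is at least $V-d^*$. Therefore
$$V-d^*-2r_\ell\le T_{jj'\ell}-r_\ell\le\hat\delta_j\le\hat\delta_{j'}\le d^*,$$
and so $V\le2(d^*+r_\ell)$.

We next bound $V$ from below. Apply Lemma 4 and then Cauchy–Schwarz over $(X,y)$. Since $\sum_y\sqrt{q_{j,y}+q_{j',y}}\le\sqrt{2M}$, we get
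$$V\ge\frac{d^2}{d+H},\qquad H=h\sqrt{2M}+\frac{h^2M}2\le450\,\psi_\ell .$$
This implies both $d\le V+H$ and $d\le V+\sqrt{VH}$. The triangle inequality $d_j\le d^*+d$ now gives (7). The bound on $r_\ell$ follows from (5), (8) and $\log(K/\beta)\ge\log2$. ∎

### A.3 Lower Bounds

The definition of $\chi$ makes sense for any finite measure on a countable space with an exchange map. The function $(x-y)^2/(x+y)$ is nonnegative, convex and homogeneous of degree one. So $\chi$ is homogeneous of degree one, and it cannot increase under a sub-Markov kernel that commutes with the exchange.

**Proof of Lemma 6.** Suppose some procedure guarantees a distance $t$ strictly below the stated minimum. Let $P_X$ be uniform on $N$ points, and draw $(p_x,q_x,q'_x)$ from $\nu$ independently at each point. Set $\eta(x)=p_x$.

In world 1, set $(\hat\eta_1,\hat\eta_2)=(q,q')$. In world 2, set $(\hat\eta_1,\hat\eta_2)=(q',q)$. In both worlds, for $j\ge3$, let $\hat\eta_j(x)$ be a point mass at an independent uniform label. Its expected distance from $p_x$ is $1-1/M$.

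Let $N\to\infty$. By the law of large numbers, with probability tending to one the good classifier is within $\epsilon$ and all the others are farther than $t$. So in each world the procedure misses the good classifier with probability at most $\beta+o(1)$.

The holdout inputs are distinct with probability $1-o(1)$. Given distinct inputs, the true labels and the labels of the first two classifiers have law $\mu^{\otimes n}$ in world 1 and $(\mu^\top)^{\otimes n}$ in world 2. The remaining labels are independent of these and have the same law in both worlds.

The affinity $\sum_z\sqrt{\mu(z)\mu^\top(z)}$ is at least $1-\chi(\mu)/2$, which is at least $2^{-\chi(\mu)}$ because $\chi(\mu)\le1$. By Le Cam's inequality, the two error probabilities of a test sum to at least half the squared affinity of the two laws. Hence
$$2\beta\ge\tfrac12\,4^{-n\chi(\mu)}\ge\tfrac12\,\beta^{(\log4)/3}>\tfrac12\sqrt\beta .$$
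This contradicts $\beta\le1/16$. ∎

The following random vectors are used several times. Arrange $M'=2\lfloor M/2\rfloor\ge M/2$ of the labels in pairs. Let $\sigma\in\{\pm1\}^{M'}$ have opposite signs within each pair, with independent fair signs across pairs. For $0<\tau\le1/2$, put
$$q_\sigma(y)=\frac{1+\tau\sigma_y}{M'}.\tag{12}$$
Let $\nu_0$ be the law of $(q_\sigma,q_\sigma,q_{-\sigma})$, and let $\mu_0$ be the corresponding law of the labels. Under $\nu_0$ we have $p=q$ and $\mathrm{TV}(p,q')=\tau$.

**Proof of Proposition 7.** Put $\Theta=\min\{k^2,k\sqrt M\}$, so that $\Theta/M\le2/\psi_k$. Write $\mathbf e_y$ for the point mass at $y$.

Let $f$ be a polynomial of degree at most $k$ with $|f|\le1$ on $\Delta_{M-1}$, and let $q$ satisfy $1/(2M)\le q_y<1$. Consider the segment through $q$ that joins the face $\{q_y=0\}$ to $\mathbf e_y$, parametrized by its $y$th coordinate. Applying (9) on this segment gives
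$$|\partial_{\mathbf e_y-q}f(q)|\le(1-q_y)\min\Big\{2k^2,\frac k{\sqrt{q_y(1-q_y)}}\Big\}\le2\Theta .$$

Let $y'$ be the partner of $y$, and let $\sigma^y$ be $\sigma$ with this pair flipped. Then $|\partial_{\mathbf e_y-\mathbf e_{y'}}f|\le4\Theta$ on the segment from $q_\sigma$ to $q_{\sigma^y}$. The endpoints differ by $\pm(2\tau/M')(\mathbf e_y-\mathbf e_{y'})$, so
$$|f(q_\sigma)-f(q_{\sigma^y})|\le16\tau\Theta/M .$$

Now let $F(q,q')$ have degree at most $k$ in each argument, with $|F|\le1$ on $\Delta_{M-1}^2$. Changing one argument at a time,
$$\big|\mathbb E[\sigma_yF(q_\sigma,q_{-\sigma})]\big|=\tfrac12\big|\mathbb E\big[\sigma_y\{F(q_\sigma,q_{-\sigma})-F(q_{\sigma^y},q_{-\sigma^y})\}\big]\big|\le16\tau\Theta/M .$$
By duality, there is a signed measure $\gamma_y$ on $\Delta_{M-1}^2$ that represents this functional and has $\|\gamma_y\|\le16\tau\Theta/M$. Consequently
$$\mu_0(y,\cdot)=\frac1{M'}\,\mathbb E\big[q_\sigma^{\otimes k}\otimes q_{-\sigma}^{\otimes k}\big]+\frac\tau{M'}\int q^{\otimes k}\otimes q'^{\otimes k}\,d\gamma_y(q,q').$$
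The first term is invariant under the exchange.

Define a positive measure $\nu_1$ on triples as follows. For each of the $M'$ labels $y$, give the triple $(\mathbf e_y,q,q')$ mass $(\tau/M')\,d\gamma_y^-(q,q')$, and give the triple $(\mathbf e_y,q',q)$ mass $(\tau/M')\,d\gamma_y^+(q,q')$. Adding $\nu_1$ to $\nu_0$ turns the second term above into
$$\frac\tau{M'}\int\big(q^{\otimes k}\otimes q'^{\otimes k}+q'^{\otimes k}\otimes q^{\otimes k}\big)\,d\gamma_y^+ ,$$
which is also invariant. The total mass of $\nu_1$ is at most $16\tau^2\Theta/M\le\omega$. Normalizing $\nu_0+\nu_1$ gives the required configuration. ∎

**Proof of Proposition 8.** Set
$$b=\frac kM,\quad a=(1+\tau)b,\quad R=\max\{b,\ell\},\quad W=\sqrt{R\ell},\quad I=[R-W,R+W]\subset[0,\infty),$$
and put $\Gamma=\tau\min\{b\ell,\sqrt{b\ell}\}$. Then
$$(a-b)/W\le\Gamma\le2\tau/\psi_\ell,\qquad\tau\Gamma\le2\omega\le2c_0^2 .$$
We take $c_0\le1/4$, so that $\tau\le1/2$ and $a-b\le W/2$.

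**Step 1: moment matching.** We apply (9) on $I$ at points $x\in[b,a]$.

- If $b\le\ell$, then $I=[0,2\ell]$ and $x(2\ell-x)\ge b\ell/2$.
- If $b>\ell$, then $x\in[R,R+W/2]$ and $W^2-(x-R)^2\ge3b\ell/4$.

In both cases, a polynomial $P$ of degree at most $8\ell$ with $|P|\le1$ on $I$ has $|P'(x)|\le C\min\{\ell,\sqrt{\ell/b}\}$. So $|P(a)-P(b)|\le C_2\Gamma$ for a universal $C_2$. By duality there is a signed measure $\gamma$ on $I$ with
$$\|\gamma\|\le C_2\Gamma,\qquad\int P\,d\gamma=P(a)-P(b)\quad\text{whenever }\deg P\le8\ell.\tag{13}$$
We take $c_0$ small enough that $\tau\|\gamma\|\le2$. When $\ell=1$ we use $\gamma=0$ instead, and we do not use the identity in (13).

**Step 2: the configuration.** Give label $0$ the intensities $(\pi_0,\lambda_0,\lambda'_0)=(k,k,k)$. Give the other labels iid intensities $(\pi_y,\lambda_y,\lambda'_y)$ with the following law.

| Values of $(\pi,\lambda,\lambda')$ | Mass of each value |
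|---|---|
| $(a,a,b)$ and $(b,b,a)$ | $1/8$ |
| $(R,R,R)$ | $b/(4R)$ |
| $(x+b,x,b)$ and $(0,b,x)$, $x\in I$ | $\tau b\,\gamma^-(dx)/(8(x+b))$ |
| $(x+b,b,x)$ and $(0,x,b)$, $x\in I$ | $\tau b\,\gamma^+(dx)/(8(x+b))$ |
| $(0,0,0)$ | the remainder |

The first four rows have total mass at most $1/2+\tau\|\gamma\|/4\le1$. The pair $(\lambda,\lambda')$ is exchangeable, and
$$\mathbb E\pi=\mathbb E\lambda=\mathbb E\lambda'=\frac{a+b}8+\frac b4+\frac{\tau b\|\gamma\|}8\le b,\qquad\mathbb E|\pi-\lambda|\le\frac{\tau b\|\gamma\|}4 .$$

Let $\Pi,\Lambda,\Lambda'$ be the sums of the three intensities over all labels, and set
$$p_y=\pi_y/\Pi,\qquad q_y=\lambda_y/\Lambda,\qquad q'_y=\lambda'_y/\Lambda' .$$
Let $F(z)=\mathbb P(\mathrm{Poi}(z)\ge k)$. Since $k$ is a median of $\mathrm{Poi}(k)$, we have $F(z)\ge1/2$ for $z\ge k$. Define $\nu$ as the law of $(p,q,q')$ after reweighting the intensities by
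$$\Pi F(\Lambda)F(\Lambda')/Z,\qquad Z=\mathbb E[\Pi F(\Lambda)F(\Lambda')]\in[k/4,\,2k].$$
Below, $\mathbb E$ without a subscript refers to the law before reweighting.

**Step 3: the distances.** We have
$$\Pi\,\mathrm{TV}(p,q)\le\tfrac12\Big(\sum_y|\pi_y-\lambda_y|+|\Lambda-\Pi|\Big)\le\sum_y|\pi_y-\lambda_y| .$$
Therefore $\mathbb E_\nu\mathrm{TV}(p,q)\le\tau\|\gamma\|\le2C_2\omega$. If $\gamma=0$, then $p=q$.

For the bad classifier, put $U=2\Pi\,\mathrm{TV}(p,q')=\sum_y|\pi_y-\lambda'_y\Pi/\Lambda'|$. The term $y=0$ shows that $U\ge k|1-\Pi/\Lambda'|$. Hence
$$\sum_y|\pi_y-\lambda'_y|\le U+\Lambda'\,|1-\Pi/\Lambda'|\le U(1+\Lambda'/k).$$
Each label $y\ge1$ falls in the first row of the table with probability $1/4$. On that event $|\pi_y-\lambda'_y|=\tau b$, and the conditional mean of $\Lambda'$ is at most $k+(M-2)b+a\le2k$. Jensen's inequality gives $\mathbb EU\ge(M-1)\tau b/12\ge\tau k/24$. So
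$$\mathbb E_\nu\mathrm{TV}(p,q')\ge\frac{\mathbb EU}{16k}\ge\frac\tau{384}.$$

**Step 4: reduction to one label.** Let $P_x$ be the Poisson law with mean $x$. Define a finite measure on a label and two count vectors by
$$\tilde\mu(y,N,N')=\mathbb E\Big[\pi_y\prod_{z\in\mathcal L}P_{\lambda_z}(N_z)\,P_{\lambda'_z}(N'_z)\Big].$$
Apply the following kernel. If either count vector has total less than $k$, discard the outcome. Otherwise keep $y$ and draw $k$ labels without replacement from each count vector.

Given the intensities, the resulting measure is $\Pi F(\Lambda)F(\Lambda')\;p\otimes q^{\otimes k}\otimes q'^{\otimes k}$. So the kernel maps $\tilde\mu$ to $Z\mu$. It commutes with the exchange, which gives $\chi(\mu)\le4\chi(\tilde\mu)/k$.

The measure $\tilde\mu(0,\cdot)$ is invariant under the exchange. For $y\ge1$, the measure $\tilde\mu(y,\cdot)$ is the product of $\phi=\mathbb E[\pi\,P_\lambda\otimes P_{\lambda'}]$ at label $y$ and an invariant probability law at the other labels. Hence $\chi(\tilde\mu)=(M-1)\chi(\phi)$.

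Put $\xi=P_a-P_b-\int P_x\,d\gamma(x)$. From the table,
$$\phi-\phi^\top=\frac{\tau b}8\,(\xi\otimes P_b-P_b\otimes\xi),\qquad\phi+\phi^\top\ge\frac b2\,P_R\otimes P_R .$$
Define $\langle f,g\rangle_R=\sum_if(i)g(i)/P_R(i)$, with norm $\|\cdot\|_R$. Then $\chi(\phi)\le\tau^2b\,\|\xi\|_R^2\|P_b\|_R^2/8$, and so
$$\chi(\mu)\le\tfrac12\,\tau^2\,\|\xi\|_R^2\,\|P_b\|_R^2 .\tag{14}$$

**Step 5: the remainder.** For $x\in I$, put $z_x=(x-R)/W\in[-1,1]$. Summing the Poisson series gives $\langle P_x,P_{x'}\rangle_R=\exp(\ell z_xz_{x'})$. Thus $\|P_b\|_R^2\le e^\ell$, and
$$\|\xi\|_R^2=\sum_{i\ge0}\frac{\ell^i}{i!}\Big(z_a^i-z_b^i-\int z_x^i\,d\gamma(x)\Big)^2 .$$
Since $|z_a-z_b|\le\Gamma$, the expression in parentheses is at most $(i+C_2)\Gamma$ in absolute value. For $\ell=1$ this already gives $\|\xi\|_R^2\le C\Gamma^2$.

For $\ell>1$, the terms with $i\le8\ell$ vanish by (13). The others have $\ell^i/i!\le(e/8)^i\le e^{-i}$. In both cases $\|\xi\|_R^2\le C\Gamma^2e^{-3\ell}$. Substituting into (14) and using $\tau\Gamma\le2\omega$ completes the proof. ∎

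### A.4 The Minimax Rate

**Proof of Theorem 1.** We use that $\psi$ is increasing and that $\psi(Au)\le A\psi(u)$ for $A\ge1$.

*One generated label.* Let $p=q$ be uniform, and let $q'$ be a point mass at a uniform label. When $k=1$, the law $\mu$ is uniform on $\mathcal L^3$, so $\chi(\mu)=0$. Lemma 6 gives $t^*\ge1-1/M$. From now on let $k\ge2$.

*Upper bound.* In (7), take
$$\ell=\min\big\{k,\ \max\{1,\lfloor\log(e+\epsilon/s)/C_1\rfloor\}\big\}.$$
Then $r_\ell\le C(\epsilon+s)$ and $\ell\ge L(\epsilon,s)/(2C_1)$. Since $d^*\le\epsilon$ and $d_{\hat J}\le1$, we get $d_{\hat J}\le C\mathcal R(\epsilon,s)$ with probability at least $1-\beta$.

*Lower bound.* Write $\bar\epsilon=\epsilon+s_0$ and $L=L(\epsilon,s_0)$. Taking all classifiers at distance exactly $\epsilon$ shows that $t^*\ge\epsilon$.

Next consider $\nu_0$. The labels are generated from $(Y,\sigma)$ by a kernel under which the exchange corresponds to $\sigma\mapsto-\sigma$. Computing $\chi$ for the law of $(Y,\sigma)$ gives $\chi(\mu_0)\le2\tau^2$. Lemma 6 with $\tau=\min\{1,s_0\}/3$ yields $t^*\ge\min\{1,s_0\}/3$.

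So $t^*\ge c\min\{1,\bar\epsilon\}$, which proves the bound if $\psi_L\le\bar\epsilon$. Suppose instead that $\psi_L>\bar\epsilon$. For a small universal $c_2$, put
$$\tau=c_2\min\{1,\sqrt{\bar\epsilon\psi_L}\}\le c_2\min\{1,\psi_L\}.$$
Then $\mathcal R(\epsilon,s_0)\le2\tau/c_2$, so it suffices to show that $t^*\ge c\tau$. Note also that $\tau^2/\psi_L\le c_2^2\min\{1,\bar\epsilon\}$. There are three cases.

1. Suppose $\epsilon\le s_0$. Use Proposition 8 with $\ell=1$ and $p=q$. Since $\psi_1\ge\psi_L$, we get $\chi(\mu)\le Cc_2^4\min\{1,s_0^2\}$.
2. Suppose $\epsilon>s_0$ and $L=\log(e+\epsilon/s_0)$. Use Proposition 8 with $\ell=\lceil L\rceil$. Then $\psi_\ell\ge\psi_L/2$, so $\omega\le4c_2^2\epsilon$. We get $\mathbb E_\nu\mathrm{TV}(p,q)\le Cc_2^2\epsilon$ and $\chi(\mu)\le Cc_2^4\epsilon^2e^{-2L}\le Cc_2^4\min\{1,s_0^2\}$.
3. Suppose $\epsilon>s_0$ and $L=k$. Use Proposition 7, in which $\omega\le64c_2^2\epsilon$ and $\chi(\mu)=0$.

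If $c_2$ is small enough, then in each case the proposition and Lemma 6 both apply and give $t^*\ge\tau/384$.

*Agreement of the bounds.* If $K\le1/\beta$, then $s\le\sqrt2s_0$. If $n\epsilon^2\ge\log^2(K/\beta)$, then $\epsilon/s\ge s/s_0\ge1$, and so $\epsilon/s_0\le(\epsilon/s)^2$. In either case $\epsilon+s\le2(\epsilon+s_0)$ and $L(\epsilon,s_0)\le2L(\epsilon,s)$. Hence $\mathcal R(\epsilon,s)\le2\mathcal R(\epsilon,s_0)$.

*Neyman–Pearson separation.* By (2), the radius defined with $\rho_j$ at level $\epsilon$ lies between $t^*(\epsilon)/2$ and $t^*(\min\{1,2\epsilon\})$. Increasing $\epsilon$ by a factor of at most two at most doubles $\mathcal R(\epsilon,s)$. ∎

**Proof of Corollary 2.** Write $L=L(\epsilon,s)$. For small $c_1$, Theorem 1 excludes $k=1$. For $k\ge2$, it shows that the conditions
$$\epsilon+s\le A_0t,\qquad(\epsilon+s)\psi_L\le A_0^2t^2$$
are sufficient for $t^*\le t$ when $A_0$ is a small universal constant, and necessary when $A_0$ is a large one.

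If $\epsilon=0$, then $L=1$, and solving for $n$ gives (a). In (b) we have $\epsilon+s\asymp\epsilon$, and the first condition holds. Up to constants, $\psi(u)\le z$ is equivalent to $1/u\ge1/z+1/z^2$. The second condition therefore reads $k\min\{k,\log(e+\epsilon/s)\}\gtrsim A$, which gives (b). ∎

### A.5 Adaptive Sampling

**Proof of Theorem 9.** Part (b) follows from (7) with $\ell=1$, using the first term of the minimum.

For (a), take $\tau=4t$ in (12), and let $P_X$ be uniform on $N$ points. Draw independent sign vectors $\sigma^{j,x}$ and set $\hat\eta_j(x)=q_{\sigma^{j,x}}$. In world $j\ge1$, let $\eta=\hat\eta_j$. In world $0$, let $\eta$ be uniform on the $M'$ paired labels. As $N\to\infty$, the distance between any two of the classifiers tends to $\tau/2=2t$ in probability.

Condition on the holdout inputs being distinct, an event of probability $1-o(1)$. Let $\mathbb P_j$ be the law of the transcript in world $j$, including the holdout data and the procedure's own randomness. The assumed guarantee gives $\mathbb P_j(\hat J\ne j)\le\beta+o(1)$ for $j\ge1$.

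In world $0$ the holdout labels are independent of the signs, and the likelihood of each call involves the sign of only one pair. So the posterior law of the signs is a product over classifiers, inputs and pairs. Let $m_{ji}$ be the final posterior mean of $\sigma^{j,X_i}_{Y_i}$. Then
$$\frac{d\mathbb P_j}{d\mathbb P_0}=\mathbb E_0\Big[\prod_i\big(1+\tau\sigma^{j,X_i}_{Y_i}\big)\,\Big|\,\text{transcript}\Big]=\prod_i(1+\tau m_{ji}).$$

As the calls proceed, each of these posterior means is a $\mathbb P_0$-martingale that starts at zero. It moves only when a call to $(j,X_i)$ returns a label in the pair containing $Y_i$, which has conditional probability $2/M'$. It then moves from $m$ to $(m\pm\tau)/(1\pm\tau m)$, a change of at most $2\tau$. Each call affects at most one of the martingales, so
$$\sum_{j,i}\mathbb E_0m_{ji}^2\le\frac{8\tau^2Q}{M'}\le\frac{16\tau^2Q}M .$$
Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, it follows that
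$$\sum_{j=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le16\tau^4Q/M .$$

On the other hand, data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge\mathbb P_0(\hat J\ne j)\log\frac1{\beta+o(1)}-\log2$. Summing over $j$ and letting $N\to\infty$,
$$\frac{16\tau^4Q}M\ge(K-1)\log\frac1\beta-K\log2\ge\frac K4\log\frac1\beta .$$
This proves (a). ∎
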